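# On the minimal order of time-varying strong functional observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any strong\* functional detectable linear time-invariant plant, the minimal order of a strong functional observer is determined among linear, uniformly exponentially convergent observers with bounded time-varying coefficients. An integer $\nu_0$ is defined by rank computations. No globally Lipschitz, exponentially convergent observer has fewer than $\nu_0$ states, even if it is nonlinear. A linear observer with smooth periodic coefficients and $\nu_0+1$ states always exists. A necessary and sufficient condition decides whether linear observers need the last state. It is a trace test on the irreducible blocks of a matrix family, except for one type of block, where it involves invariant cones. This exception makes the exact order NP-hard to compute. On some plants, constant coefficients require almost twice as many states.

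## I. Introduction

This paper asks how many states are needed to estimate an output of a plant driven by an unknown input. The plant is
$$
\Sigma:\qquad \dot x=Ax+Bu,\qquad y=Cx+Du,\qquad z=Ex+Fu, \tag{1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, measurement $y\in\mathbb R^p$ and target $z\in\mathbb R^q$. The observer is
$$
\Omega:\qquad \dot\xi=G(t)\xi+H(t)y,\qquad \hat z=Q(t)\xi+R(t)y, \tag{2}
$$
and its order is $\dim\xi$. The error $\hat z-z$ must vanish asymptotically, whatever the initial states and the input. Known inputs are covered by listing them among the measurements.

For constant coefficients, existence of $\Omega$ is equivalent to strong\* functional detectability [Hautus, 1983]. Structural tests are studied in [Di Loreto and Ébérard, 2025], where design and minimal order are left open. Rank tests and a design procedure have since been given in [Darouach, 2026].

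The question of the order goes back to [Luenberger, 1966]. Without the stability requirement, it is the minimal design problem solved in [Wang and Davison, 1973; Forney, 1975]. With stability, it leads to a search for a Hurwitz matrix in a parametrized family [Roman and Bullock, 1975; Moore and Ledwich, 1975; Schumacher, 1980]. Such searches are of static output feedback type, and that problem is NP-hard [Löfberg, 2026]. For constant observers with arbitrarily assignable poles and no unknown input, a recursion for the minimal order is given in [Fernando, 2026].

Time variation is known to remove some obstructions to stabilization [Anderson and Moore, 1981]. We show that it leads to a complete answer for the order of (2). Let $\nu_0$ be the integer defined in (6) below, the counterpart of the minimal design order. For every strong\* functional detectable plant, the following hold.

1. Every globally Lipschitz, exponentially convergent observer has at least $\nu_0$ states, and a linear periodic one with $\nu_0+1$ states exists (Theorem 7). Stability thus costs at most one state, however many unstable modes have to be moved.
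2. A linear observer with $\nu_0$ states exists if and only if every block of an explicit matrix family is admissible (Theorem 10).

The minimal order under constant coefficients is not determined here. Example 13 shows that it can be almost twice as large.

## II. Notations

Write $\partial=\mathrm d/\mathrm dt$. Inputs and time-varying coefficients are piecewise continuous and right-continuous. For a smooth function $f$, $\operatorname{ord}f$ is its order of vanishing at $0$. The unit vectors of $\mathbb R^q$ are $\mathbf e_i$.

The matrix
$$
Y_k=\begin{bmatrix}C&D&&\\ CA&CB&D&\\ \vdots&\vdots&\ddots&\ddots\\ CA^k&CA^{k-1}B&\cdots&CB&D\end{bmatrix}
$$
maps $(x,u,\dots,u^{(k)})$ to $(y,\dots,y^{(k)})$. The matrix $Z_k$ is built in the same way from $(E,F)$, and $Z_k^-$ is $Z_k$ without its last block row.

A family of matrices is *irreducible* if it has no nontrivial common invariant subspace. The action of a matrix $\Phi$ on the exterior power $\wedge^j\mathbb R^r$ is $\wedge^j\Phi$, and $L^{[j]}$ is the derivative of $\wedge^j e^{tL}$ at $t=0$. A cone is *proper* if it is closed, convex, contains no line and has nonempty interior.

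## III. Preliminaries

**Definition 1.** $\Sigma$ is *strong\* functional detectable* if $y(t)\to0$ implies $z(t)\to0$ along every trajectory.

**Theorem 2** [Hautus, 1983, Theorem 3.2]. *The following are equivalent:*

1. *$\Sigma$ is strong\* functional detectable.*
2. *Some $\Omega$ with constant coefficients achieves $\hat z-z\to0$ for all initial states and inputs.*
3. *There are proper stable rational matrices $M,N$ with*
$$\begin{bmatrix}M&N\end{bmatrix}\begin{bmatrix}sI-A&-B\\C&D\end{bmatrix}=\begin{bmatrix}E&F\end{bmatrix}.$$

These properties are assumed throughout. Let $\chi$ be a monic Hurwitz common denominator of $M$ and $N$, and write $\chi N=\sum_kN_ks^k$. Every trajectory then satisfies, in the sense of distributions,
$$
\chi(\partial)z=\sum_{k\le\deg\chi}N_k\,y^{(k)}. \tag{3}
$$

**Definition 3.** Let the coefficients of $\Omega$ be bounded on $\mathbb R$. Then $\Omega$ is a *time-varying strong functional observer*, or simply an *observer*, if $\dot\xi=G(t)\xi$ is uniformly exponentially stable and there are $\kappa,\alpha>0$ such that
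$$
|\hat z(t)-z(t)|\le\kappa e^{-\alpha(t-t_0)}\big(|x(t_0)|+|\xi(t_0)|\big) \tag{4}
$$
for all $t\ge t_0$, all initial states and all inputs. The least order of an observer is $\nu_{\rm tv}$.

A constant $\Omega$ as in Theorem 2 satisfies this definition once its unobservable part is removed. Conversely, existence of an observer clearly implies Definition 1. Time variation can therefore change the order, but not existence.

**Remark 4.** Let $\mathscr X$ be the sum of the reachable subspace and the spectral subspace of $A$ for $\operatorname{Re}s\ge0$. Every trajectory is the sum of a trajectory in $\mathscr X$ and an exponentially decaying free motion. Hence $\Sigma$ and its restriction to $\mathscr X$ have the same observers. *From now on, $\Sigma$ is replaced by this restriction.*

Every state $x(t_0)$ then has a backward prolongation, linear in $x(t_0)$, such that
$$
|x(t)|+|u(t)|\le c\,(1+t_0-t)^n|x(t_0)|,\qquad t\le t_0. \tag{5}
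$$
Indeed, the reachable component is attained from rest in unit time, and the other component runs freely backward.

A *relation* is a pair of polynomial rows $(n_z,n_y)$ such that $n_z(\partial)z=n_y(\partial)y$ along all smooth trajectories. Its degree is the largest degree of its entries. Let $\mathscr H_k$ be the space of coefficients of $s^k$ in $n_z$, over all relations of degree at most $k$. These spaces increase with $k$, and by (3) they eventually equal $\mathbb R^{1\times q}$. Define
$$
\rho_k=q-\dim\mathscr H_k=\operatorname{rank}\begin{bmatrix}Y_k\\Z_k\end{bmatrix}-\operatorname{rank}\begin{bmatrix}Y_k\\Z_k^-\end{bmatrix},
\qquad \nu_0=\sum_{k\ge0}\rho_k. \tag{6}
$$
Choose coordinates for $z$ such that $\mathscr H_k=\operatorname{span}\{\mathbf e_i^T:d_i\le k\}$, with $0\le d_1\le\dots\le d_q$. Then $\nu_0=\sum_i d_i$. Set
$$
\mathbf z=(z_i^{(l)})_{0\le l<d_i}\in\mathbb R^{\nu_0}.
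$$
Let $\mathscr C_k$ be the space of rows $c$ for which there is a relation $c\,\mathbf z=b(\partial)y$ with $\deg b\le k$. These spaces also increase with $k$.

**Lemma 5.** *(a) A row of $\mathscr C_k$ involves only entries of $\mathbf z$ of order less than $k$.*

*(b) Consider equations with smooth coefficients*
$$
z_i^{(d_i)}=\sum_{l<d_i}\alpha_{il}(t)z^{(l)}+\sum_{l\le d_i}\beta_{il}(t)y^{(l)},\qquad 1\le i\le q. \tag{7}
$$
*All their smooth solutions satisfy equations*
$$
z_i^{(d_i)}=a_i(t)\,\mathbf z+b_i(t,\partial)y,\qquad \deg b_i\le d_i, \tag{8}
$$
*where $a_i$ involves only entries of order less than $d_i$. The coefficients of (8) are smooth, depend only on those of (7), and are constant if those are.*

**Proof.** (a) Suppose the highest order occurring in $c\,\mathbf z$ is $l\ge k$. The coefficient of $z^{(l)}$ belongs to $\mathscr H_l$, so it is supported on indices with $d_i\le l$. But entries of $\mathbf z$ of order $l$ have $d_i>l$, a contradiction.

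(b) By induction on $k$, each $z_i^{(k)}$ is a combination of entries of $\mathbf z$ and derivatives of $y$, all of order at most $k$. This is trivial for $k<d_i$. For $k\ge d_i$, differentiate (7) $k-d_i$ times and use the induction hypothesis. Substitution in the right side of (7) gives (8). □

By definition of $d_i$, the plant satisfies equations (7) with constant coefficients. Fix the resulting constant $a_i,b_i$ in (8). Let $\mathscr F$ be the family of $\nu_0\times\nu_0$ matrices $\Theta$ given, for each $i$ with $d_i\ge1$, by
$$
(\Theta\eta)_{i,l}=\eta_{i,l+1}\quad(l<d_i-1),\qquad
(\Theta\eta)_{i,d_i-1}=(a_i+c_i)\eta,\qquad c_i\in\mathscr C_{d_i}.
$$
With $f_i$ the unit vector of index $(i,d_i-1)$, this family has the form
$$
\mathscr F=\Big\{\Theta_0+\sum_if_ic_i:\ c_i\in\mathscr C_{d_i}\Big\}. \tag{9}
$$

**Example 6.** Let $\mathsf a$ be monic of degree $d\ge2$. Let $\mathsf b$ have degree less than $d$ and be coprime to $s\,\mathsf a$. Consider the chain of $2d$ integrators
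$$
v^{(2d)}=u,\qquad y_1=\mathsf a(\partial)v^{(d)},\qquad y_2=\mathsf b(\partial)v,\qquad z=v^{(d)}.
$$
Its relations are $n_z=\beta_1\mathsf a+\beta_2\mathsf b$, $n_y=(\beta_1,\ s^d\beta_2)$, with arbitrary polynomials $\beta_1,\beta_2$. Any Hurwitz $n_z$ of degree $2d-1$ is obtained with $\deg\beta_1,\deg\beta_2<d$. Hence the plant is strong\* functional detectable. Here $\nu_0=d$, and $\mathscr F$ consists of the companion matrices of $\mathsf a+k\mathsf b$, $k\in\mathbb R$.

## IV. Minimal order up to one state

**Theorem 7.** *Let $\Sigma$ be strong\* functional detectable.*

*(i) Consider $\dot\xi=\phi_1(t,\xi,y)$, $\hat z=\phi_2(t,\xi,y)$, with $\xi\in\mathbb R^\nu$ and $\xi(0)$ fixed. Let $\phi_1,\phi_2$ be globally Lipschitz in $(\xi,y)$, uniformly in $t$. Suppose that for some $\kappa,\alpha>0$, one has $|\hat z(t)-z(t)|\le\kappa e^{-\alpha t}$ for all inputs and all $|x(0)|\le1$. Then $\nu\ge\nu_0$.*

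*(ii) There is an observer of order $\nu_0+1$ with smooth periodic coefficients.*

*In particular, $\nu_0\le\nu_{\rm tv}\le\nu_0+1$.*

The proof uses two lemmas. The first exhibits $\nu_0$ directions that an observer must store, because $z$ reacts to them sooner than $y$ does.

Consider the smooth trajectories with $\operatorname{ord}y>k$ and $\operatorname{ord}z\ge k$. By linear duality, their values $z^{(k)}(0)$ fill the annihilator of $\mathscr H_k$. So for each $i$ with $d_i\ge1$ there is a smooth trajectory $w_i$ with
$$
\operatorname{ord}y\ge d_i,\qquad \operatorname{ord}z=d_i-1,\qquad z^{(d_i-1)}(0)=\mathbf e_i.
$$
For $\omega\in\mathbb R^{\nu_0}$, consider the trajectory $\sum_i\sum_{l<d_i}\omega_{i,l}\,\partial^lw_i$. Denote its outputs by $y_\omega,z_\omega$ and its initial state by $X\omega$.

**Lemma 8.** *For every $K>0$ there is $\delta>0$ such that, for all $\omega$,*
$$
\max_{0\le\tau\le1}\Big(|z_\omega(\tau)|-K\sup_{[0,\tau]}|y_\omega|\Big)\ge\delta|\omega|. \tag{10}
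$$

**Proof.** For $\omega\ne0$, let $k$ be the least value of $d_i-1-l$ with $\omega_{i,l}\neq0$. Terms attaining this value have distinct indices $i$, so they do not cancel. Thus $\operatorname{ord}z_\omega=k<\operatorname{ord}y_\omega$, and the left side of (10) is positive. It is also continuous and positively homogeneous in $\omega$. Compactness of the unit sphere gives $\delta$. □

If $X\omega=0$, a constant observer started at rest gives $|z_\omega(\tau)|\le K\sup_{[0,\tau]}|y_\omega|$ for some $K$, so $\omega=0$. Hence $\nu_0\le n$. As $\rho_k$ is nonincreasing, only the terms $k<n$ contribute to (6).

The second lemma concerns systems of the form
$$
\dot\xi=S\xi+g(t)\hat z+h(t)y,\qquad \hat z=Q_0\xi+R(t)y,\qquad \xi\in\mathbb R^{\nu_0}. \tag{11}
$$
Here $(S\xi)_{i,l}=\xi_{i,l-1}$ and $(Q_0\xi)_i=\xi_{i,d_i-1}$, with the convention $\xi_{i,-1}=0$. The pair $(Q_0,S)$ is observable. For smooth coefficients and signals, elimination of $\xi$ shows that (11) is equivalent to
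$$
\partial^{d_i}(\hat z_i-R_iy)=\sum_{l<d_i}\partial^l(g_{il}\hat z+h_{il}y),\qquad 1\le i\le q. \tag{12}
$$
Moreover, $\xi=T(t)x$ solves (11) with $\hat z=z$ along every plant trajectory if and only if
$$
\dot T+TA=ST+gE+hC,\quad TB=gF+hD,\quad Q_0T+RC=E,\quad RD=F. \tag{13}
$$

**Lemma 9.** *Let $\Theta(t)\in\mathscr F$ be smooth and periodic. There are smooth periodic $g,h,R,T$ satisfying (13), and a smooth periodic invertible $V$ such that $\eta=V\xi$ transforms (11) with $y=0$ into $\dot\eta=\Theta(t)\eta$. All of them are constant if $\Theta$ is.*

**Proof.** For each $c\in\mathscr C_{d_i}$, choose a relation $c\,\mathbf z=b_{i,c}(\partial)y$ with $\deg b_{i,c}\le d_i$, linearly in $c$. Smooth plant trajectories satisfy
$$
z_i^{(d_i)}=(a_i+c_i(t))\,\mathbf z+(b_i+b_{i,c_i(t)})(\partial)\,y. \tag{14}
$$
By Lemma 5, the derivatives of $z$ on the right have order less than $d_i$. Leibniz' rule therefore rewrites (14) in the form (12), which defines $g,h,R$.

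Along a smooth plant trajectory, the corresponding $\xi(t)$ is a linear function of $x(t)$, $u(t)$ and finitely many derivatives of $u$ at $t$, with smooth periodic coefficients. Start the plant from rest shortly before $t$. Use a smooth input with prescribed value and derivatives at $t$, and with arbitrarily small $L^1$ norm. By (1) and (11), both $x(t)$ and $\xi(t)$ are arbitrarily small. Hence the coefficients of $u$ and its derivatives vanish. Thus $\xi=T(t)x$, and (13) follows.

For $y=0$, the vector $\eta=(\hat z_i^{(l)})_{l<d_i}$ has the form $V(t)\xi$. By (14) it solves $\dot\eta=\Theta(t)\eta$. If $\eta$ vanishes at one time, then $\hat z\equiv0$, and $\xi\equiv0$ by observability of $(Q_0,S)$. So $V(t)$ is invertible. □

**Proof of Theorem 7.** (i) By Gronwall's lemma there is a constant $K$, independent of $t_0$, with the following property. Two runs of the observer with the same state at $t_0$ satisfy
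$$|\hat z_1-\hat z_2|(t_0+\tau)\le K\sup_{[t_0,t_0+\tau]}|y_1-y_2|,\qquad 0\le\tau\le1.$$
Take $\delta$ from Lemma 8.

Shift the trajectory associated with $\omega$ so that it starts at $t_0$, and prolong it backward by (5). For a small constant $c'$, the choice $|\omega|=c'(1+t_0)^{-n}$ ensures $|x(0)|\le1$. The observer state $\xi(t_0)$ is a continuous function of $\omega$ on this sphere.

If $\nu<\nu_0$, the Borsuk–Ulam theorem gives two points $\pm\omega$ with the same $\xi(t_0)$. Comparing their runs yields
$$
2|z_\omega(\tau)|\le2\kappa e^{-\alpha t_0}+2K\sup_{[0,\tau]}|y_\omega|,\qquad 0\le\tau\le1.
$$
By (10), $\delta c'(1+t_0)^{-n}\le\kappa e^{-\alpha t_0}$. This is false for large $t_0$.

(ii) Apply Lemma 9 to the constant matrix $\Theta_0$. This gives a constant system (2) of order $\nu_0$, with $Q=Q_0$ and $(Q_0,G)$ observable. The error $\varepsilon=\xi-Tx$ satisfies $\dot\varepsilon=G\varepsilon$ and $\hat z-z=Q_0\varepsilon$, but $G$ may be unstable. Add one scalar state $\zeta$:
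$$
\dot\xi=G\xi+Hy+\gamma(t)\zeta,\qquad
\dot\zeta=\mu(t)\zeta+\big(\chi(-\partial)\varphi\big)\hat z-\sum_k(-1)^k\varphi^{(k)}N_k\,y.
$$
The column $\gamma$, the scalar $\mu$ and the row $\varphi$ are smooth and $1$-periodic. They are supported inside finitely many disjoint subintervals of $(0,1)$, and only one of them is nonzero on each subinterval. The row $\varphi$ is a modulating function in the sense of [Shinbrot, 1957].

Write $\varepsilon=e^{Gt}\tilde\varepsilon$ on $[0,1]$. Each subinterval performs one of three operations.

- With $\gamma$, one obtains $\tilde\varepsilon\mapsto\tilde\varepsilon+v\zeta$ for any chosen $v$.
- With $\mu$, one obtains $\zeta\mapsto\theta\zeta$ for any chosen $\theta>0$.
- With $\varphi$, the contributions of $z$ and $y$ integrate to zero by (3), whatever the input. One obtains $\zeta\mapsto\zeta+\ell\tilde\varepsilon$, where $\ell=\int\varphi(t)Q_0e^{Gt}\chi(G)\,\mathrm dt$.

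By observability, $\ell$ can be any row vanishing on $\mathscr N=\operatorname{Ker}\chi(G)$.

All three operations fix $\mathscr N\times\{0\}$ pointwise. The monodromy matrix therefore acts there as $e^G$, which is Schur stable on $\mathscr N$ because $\chi$ is Hurwitz.

On the quotient $(\mathbb R^{\nu_0}/\mathscr N)\times\mathbb R$, the first and third operations include all elementary shears in the last column and the last row. These generate the special linear group. Together with the second operation, finite products give every matrix of positive determinant. The monodromy on the quotient can thus be made equal to $\frac12I$.

Hence the observer is exponentially stable, and (4) holds for integer $t_0$. For other $t_0$, use linearity. The response from zero initial states extends by zero to the preceding integer, so its error vanishes. The zero-input response grows by a bounded factor before the next integer. □

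## V. Exact minimal order

It remains to decide whether the additional state is needed. Choose a maximal chain of subspaces invariant under all members of $\mathscr F$. In an adapted basis, all members are block upper triangular.

The diagonal blocks at a given position $\beta$ form an irreducible affine family $\mathscr F_\beta=\Theta_\beta+\mathscr L_\beta$ of $r\times r$ matrices, called a *block* of $\mathscr F$. By (9), the space $\mathscr L_\beta$ is spanned by rank-one matrices. So each block has exactly one of the following types, for which we define admissibility.

- **Type A.** All matrices of $\mathscr L_\beta$ have zero trace (this includes $\mathscr L_\beta=0$). The block is *admissible* if $\operatorname{tr}\Theta_\beta<0$.
- **Type B.** Some matrix of $\mathscr L_\beta$ has nonzero trace, and $\dim\mathscr L_\beta\ge2$. The block is always *admissible*.
- **Type C.** $\mathscr L_\beta=\mathbb R\Pi$, where $\Pi$ is a rank-one projection. Let $\Xi$ be the restriction of $(I-\Pi)\Theta_\beta$ to $\operatorname{Ker}\Pi$, with eigenvalues $\lambda_1,\dots,\lambda_{r-1}$ ordered by decreasing real part. Call the block *$j$-positive* if some proper cone of $\wedge^j\mathbb R^r$ is invariant under $\wedge^je^{t\Theta}$ for all $\Theta\in\mathscr F_\beta$ and $t\ge0$. The block is *admissible* if $\operatorname{Re}(\lambda_1+\dots+\lambda_j)<0$ for every $j\in\{1,\dots,r-1\}$ for which it is $j$-positive.

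**Theorem 10.** *Let $\Sigma$ be strong\* functional detectable. Then*
$$
\nu_{\rm tv}=\begin{cases}\nu_0&\text{if every block of }\mathscr F\text{ is admissible},\\ \nu_0+1&\text{otherwise.}\end{cases}
$$
*In both cases, the minimum is attained by an observer with smooth periodic coefficients.*

Two intermediate results are needed. The first is a converse to Lemma 9.

**Lemma 11.** *If there is an observer of order $\nu_0$, then there is a continuous $\Theta(t)\in\mathscr F$ such that all solutions of $\dot\eta=\Theta(t)\eta$ tend to zero.*

**Proof.** *Step 1: the observer tracks a function of the state.* Call $(x,\xi)$ *exact at $t$* if $\hat z=z$ on $[t,\infty)$ from these initial states, for every input. By (4), $(0,0)$ is exact. Hence the exact pairs form a subspace.

Prolong a state $x$ at time $t$ backward by (5), and set
$$T(t)x=\int_{-\infty}^t\Phi_G(t,s)H(s)y(s)\,\mathrm ds,$$
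where $\Phi_G$ is the transition matrix of $G$. The matrix $T$ is bounded. Letting $t_0\to-\infty$ in (4) shows that $(x,T(t)x)$ is exact.

If $(X\omega,\xi)$ is exact, boundedness of the coefficients gives $|z_\omega(\tau)|\le K(|\xi|+\sup_{[0,\tau]}|y_\omega|)$ on $[0,1]$, with $K$ independent of $t$. By Lemma 8,
$$
|\xi|\ge\delta|\omega|/K. \tag{15}
$$
Thus the square matrix $T(t)X$ has a bounded inverse.

Suppose $(0,\xi)$ is exact, and write $\xi=T(t)X\omega$. Then $(X\omega,0)$ is exact, so $\omega=0$ by (15). The exact pairs therefore form the graph of $T(t)$. Since exactness is preserved along trajectories, $T(t)x(t)$ solves the observer equation with $\hat z=z$. Hence $T$ is Lipschitz and
$$
\dot T+TA=GT+HC,\quad TB=HD,\quad QT+RC=E,\quad RD=F. \tag{16}
$$

*Step 2: reduction to (11).* The change of observer coordinates $(T(t)X)^{-1}$ is bounded, with bounded inverse and derivative. We may therefore assume $TX=I$, so that $\dot TX=0$.

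Let $x_{i,l},u_{i,l}$ be the $l$-th derivatives at $0$ of the state and input of $w_i$. For $l<d_i$, the vectors $x_{i,l}$ are the columns of $X$, and $Cx_{i,l}+Du_{i,l}=0$. Apply (16) to these pairs. The column $(i,l)$ of $G$ is found to be $Tx_{i,l+1}$, and that of $Q$ to be $Ex_{i,l}+Fu_{i,l}$. Consequently
$$Q=Q_0,\qquad G=S+g(t)Q_0,$$
where $g\,\mathbf e_i=Tx_{i,d_i}$ if $d_i\ge1$, and $g\,\mathbf e_i=0$ otherwise. With $h=H-gR$, the observer has the form (11), and (13) holds. Moreover $g$ is Lipschitz.

*Step 3: smoothing.* Equations (13) are affine in $(T,g,h,R)$ with constant coefficients. They are thus preserved by convolution with a mollifier. A narrow mollifier changes $g$ uniformly little, so exponential stability is preserved too. We may now assume that all coefficients are smooth with bounded derivatives.

*Step 4: identification of the free motion.* Equations (12) have the form (7), so they imply equations (8) with smooth coefficients $a_i(t),b_i(t,\partial)$. These hold along all smooth plant trajectories. Since $\Sigma$ is time-invariant, freezing $t$ gives a relation. Subtracting the constant relation fixed in Section III gives $a_i(t)\in a_i+\mathscr C_{d_i}$. This defines $\Theta(t)\in\mathscr F$.

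The same equations hold for the free motions of the observer, with $y=0$. As in Lemma 9, $\eta=V(t)\xi$ solves $\dot\eta=\Theta(t)\eta$, and $V(t)$ is invertible. By Step 3, $V$ is bounded. Hence all solutions $\eta$ tend to zero. □

**Lemma 12.** *Let $\mathscr F$ be any family of the form (9), with arbitrary columns $f_i$ and row spaces totally ordered by inclusion. The following are equivalent:*

*(a) For some continuous $\Theta(t)\in\mathscr F$, all solutions of $\dot\eta=\Theta(t)\eta$ tend to zero.*

*(b) Every block of $\mathscr F$ is admissible.*

*(c) For some smooth periodic $\Theta(t)\in\mathscr F$, this equation is exponentially stable.*

**Proof.** Clearly (c) implies (a). For a given block, let $\mathscr S$ be the semigroup generated by $e^{t\Theta}$, with $\Theta\in\mathscr F_\beta$ and $t>0$. Since $e^{t\Theta_\beta+L}\to e^L$ as $t\downarrow0$,
$$
e^L\in\operatorname{cl}\mathscr S\qquad\text{for all }L\in\mathscr L_\beta. \tag{17}
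$$

**(a) implies (b).** The transition matrix $\Phi(t,0)$ of each block tends to zero. For type A, its determinant is $e^{t\operatorname{tr}\Theta_\beta}$, so the block is admissible.

Consider a block of type C with an invariant proper cone $\mathscr K\subset\wedge^j\mathbb R^r$. The matrix $P=I-\Pi^{[j]}$ is a projection onto $\wedge^j\operatorname{Ker}\Pi$. By (17), $P+e^\tau(I-P)$ preserves $\mathscr K$ for all real $\tau$. Hence $P$ and $I-P$ both preserve $\mathscr K$.

Subdivide $[0,t]$ and insert $I=P+(I-P)$ in $\wedge^j\Phi(t,0)$ at every subdivision point. Every term of the expansion preserves $\mathscr K$. As the mesh tends to zero, the term containing only $P$ tends to $(\wedge^je^{t\Xi})P$, because $P\Theta^{[j]}P=\Xi^{[j]}P$ for all $\Theta\in\mathscr F_\beta$. In the order defined by $\mathscr K$, we obtain
$$
0\le(\wedge^je^{t\Xi})Pv\le\wedge^j\Phi(t,0)\,v,\qquad v\in\mathscr K. \tag{18}
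$$
Since $\mathscr K$ is proper, $\wedge^je^{t\Xi}\to0$. Thus $\operatorname{Re}(\lambda_1+\dots+\lambda_j)<0$.

**(b) implies (c).** *Step 1: reduction to one block.* A block triangular matrix of rank one has at most one nonzero diagonal block. Hence the diagonal blocks of $\Theta$ can be chosen independently of each other.

It suffices to find a Schur stable matrix in the semigroup $\mathscr S$ of each block. Indeed, this gives a stabilizing piecewise constant periodic choice for that block. Schur stability is an open property, so these choices can be made smooth, with rational periods. They then have a common period, and the triangular system is exponentially stable.

The case $r=1$ is immediate. If $\mathscr L_\beta=0$ and $r>1$, irreducibility forces $r=2$ and a complex pair of eigenvalues, so negative trace suffices. Assume from now on $r\ge2$ and $\mathscr L_\beta\ne0$.

*Step 2: the flag type.* Lemma 15 applies to the Lie algebra generated by $\mathscr F_\beta$. For types B and C, this algebra contains a rank-one projection, so it is $\mathfrak{gl}_r$. By Lemma 16, the normalized semigroup
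$$\mathscr S_1=\{(\det\Phi)^{-1/r}\Phi:\Phi\in\mathscr S\}$$
has nonempty interior in a group $\Gamma$ equal to $SL_r$ or $Sp_r$. Let $\mathscr J$ be its flag type, given by Lemma 17.

For $j\in\mathscr J$, take the compact invariant set of $j$-planes from Lemma 17(ii). By transversality, some linear form on $\wedge^j\mathbb R^r$ vanishes on none of them. Normalize their Plücker vectors so that this form equals one. They generate a closed convex cone $\mathscr K$ that contains no line.

Each $\wedge^je^{t\Theta}$ sends a generator to a nonzero multiple of a generator. The factor is positive by continuity from $t=0$. So $\mathscr K$ is invariant under $\operatorname{cl}\mathscr S$. If $\Gamma=SL_r$, then $\mathscr K$ is proper, because the Plücker vectors of an open set of planes span $\wedge^j\mathbb R^r$.

*Step 3: for types A and B, $\mathscr J$ is empty.* First, $\mathscr L_\beta$ contains a rank-one matrix $L$ of zero trace. This is clear for type A.

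For type B, take two generators $fc$ and $f'c'$ in (9) whose diagonal blocks $\bar f\bar c$ and $\bar f'\bar c'$ are linearly independent. As the row spaces are nested, we may assume that $f'c$ is also a generator. Its block is $\bar f'\bar c$. So $\mathscr L_\beta$ contains both $\operatorname{span}\{\bar f,\bar f'\}\,\bar c$ and $\bar f'\operatorname{span}\{\bar c,\bar c'\}$. One of these spaces has dimension two, and it contains the required $L$.

Suppose $j\in\mathscr J$. Since $L$ has rank one and $L^2=0$, we have $\wedge^je^{\tau L}=I+\tau L^{[j]}$. By (17), $\mathscr K$ contains $v+\tau L^{[j]}v$ for all $v\in\mathscr K$ and all real $\tau$. Thus $L^{[j]}$ vanishes on $\mathscr K$.

By analyticity, $L^{[j]}$ vanishes on the Plücker vectors of the whole Grassmannian in Lemma 17(ii). The elements of the Lie algebra of $\Gamma$ with this property form an ideal. This algebra is simple, so all its elements have the property, contrary to irreducibility. Hence $\mathscr J=\emptyset$. (Excluding flag types through the orbits of a subgroup is an idea of [dos Santos and San Martin, 2013].)

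*Step 4: the case $\mathscr J=\emptyset$.* Here $\mathscr S_1=\Gamma$. For type A, it follows that $\mathscr S$ contains $e^{t\operatorname{tr}\Theta_\beta/r}I$ for some $t>0$, which is Schur stable.

For types B and C, take a rank-one projection $\Pi\in\mathscr L_\beta$. Choose $U_1,\dots,U_r\in SL_r$ such that the matrices $U_i^{-1}\Pi U_i$ are the coordinate projections. Positive multiples of $U_i^{\pm1}$ belong to $\mathscr S$, and
$$\prod_iU_i^{-1}e^{-\tau\Pi}U_i=e^{-\tau}I.$$
By (17), $ce^{-\tau}I\in\operatorname{cl}\mathscr S$ with $c$ independent of $\tau$. So $\mathscr S$ contains a Schur stable matrix.

*Step 5: type C with $\mathscr J\ne\emptyset$.* Let $j=\min\mathscr J$. By Step 2 the block is $j$-positive, so $\operatorname{Re}(\lambda_1+\dots+\lambda_j)<0$. As $k\to+\infty$, one eigenvalue of $\Theta_\beta-k\Pi$ tends to $-\infty$ and the others tend to those of $\Xi$. For a fixed large $k$, therefore, $\wedge^je^{t(\Theta_\beta-k\Pi)}\to0$.

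The interior of $\mathscr S$ in $GL_r$ is nonempty and is stable under multiplication by $\mathscr S$. Hence
$$\mathscr U=\{\Psi\in\operatorname{int}\mathscr S:\ \wedge^j\Psi\text{ is Schur stable}\}$$
is nonempty. It is also open and closed under powers. Choose an element with distinct eigenvalues whose arguments are rational multiples of $\pi$. A suitable power is diagonalizable with positive eigenvalues. A small perturbation then gives $\Psi\in\mathscr U$ with eigenvalues
$$\mu_1>\dots>\mu_r>0,\qquad \mu_1\cdots\mu_j<1.$$

Let $\sigma$ range over the $j$ cyclic shifts of $\{1,\dots,j\}$, with the other indices fixed. By Lemma 17(iii), some $U_\sigma\in\mathscr S$ maps the eigenflag of $\Psi$ to the flag permuted by $\sigma$, and some $U'_\sigma\in\mathscr S$ maps it back. In the eigenbasis, $U'_\sigma\Psi^kU_\sigma$ is upper triangular. Its $i$-th diagonal entry is $\mu_{\sigma(i)}^k$ times a constant independent of $k$.

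The product of these $j$ matrices lies in $\mathscr S$. Up to constants, its diagonal entries are $(\mu_1\cdots\mu_j)^k$ for $i\le j$ and $\mu_i^{jk}$ for $i>j$. Since $\mu_j<1$, all of them tend to zero. The product is Schur stable for large $k$. □

**Proof of Theorem 10.** If every block is admissible, Lemma 12 gives an exponentially stable smooth periodic $\Theta(t)\in\mathscr F$. Take the system (11) from Lemma 9. The difference $\xi-Tx$ follows its free motion, and $\hat z-z=Q_0(\xi-Tx)$. So it is an observer of order $\nu_0$.

Conversely, an observer of order $\nu_0$ makes every block admissible, by Lemmas 11 and 12. Theorem 7 completes the proof. □

**Example 13** (Example 6 continued). Since $\mathsf a$ and $\mathsf b$ are coprime, $\mathscr F$ is irreducible. Take $\mathsf a=s^d+\theta s^{d-1}$ and $\mathsf b=1$. The only block has type A and trace $-\theta$. Hence $\nu_{\rm tv}=d$ if $\theta>0$, and $\nu_{\rm tv}=d+1$ otherwise.

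A constant observer of order $\nu$ gives a relation of degree $\nu$ in which $n_z=\beta_1\mathsf a+\beta_2$ is Hurwitz of degree $\nu\ge d$. The coefficient of $s^{d-2}$ in $n_z$ is nonzero, and it comes from $\beta_2$ alone. Thus $\nu\ge\deg(s^d\beta_2)\ge2d-2$.

## VI. Discussion

### A. First-order relations: all $d_i\le1$

Here $\nu_0\le q$, as in the fixed-order setting of [Darouach, 2000]. The family is $\mathscr F=\{\Theta_0+KC_1\}$ with $K$ free, where the rows of $C_1$ span $\mathscr C_1$. No choice of $K(t)$ affects the unobservable modes of $(C_1,\Theta_0)$.

By Lemmas 9 and 11, order $\nu_0$ is therefore attainable exactly when this pair is detectable, and constant coefficients then suffice. When detectability of the pair fails, one more state and periodic coefficients still give an observer for a strong\* functional detectable plant.

### B. Computation of the order

A block of type C with $\Xi$ Hurwitz is admissible. If no other block of type C occurs, Theorem 10 requires only a block triangularization, ranks, traces and these Hurwitz tests. For the remaining blocks, the cone condition is not given here as a finite test. The next result shows that some difficulty is unavoidable.

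**Corollary 14.** *For controllable strong\* functional detectable plants with rational entries, $\nu_0$ is computable in polynomial time. Deciding whether $\nu_{\rm tv}=\nu_0$ is NP-hard, even for $m=q=1$ and $p=2$.*

**Proof.** The first claim follows from (6), since only $k<n$ contributes.

For the second, take Example 6 with $\mathsf b$ monic of degree $d-1$. The only block has type C. In a basis where $\Pi=\operatorname{diag}(1,0)$, its members are
$$\Theta=\begin{bmatrix}k&c\\ b&\Xi\end{bmatrix},\qquad k\in\mathbb R.$$
The triple $(\Xi,b,c)$ is minimal and $\det(sI-\Xi)=\mathsf b$. The function $\psi(t)=ce^{t\Xi}b$ is the impulse response of the strictly proper part of $-\mathsf a/\mathsf b$.

We claim that the block is $1$-positive if and only if $\psi\ge0$ on $[0,\infty)$. If $\psi\ge0$, the cone
$$\{(\eta_1,\eta_2):\eta_1\ge0,\ ce^{t\Xi}\eta_2\ge0\text{ for all }t\ge0\}$$
is invariant, and it is proper by minimality. Conversely, consider an invariant proper cone. By the proof of (18), it is preserved by $\Pi$, $P=I-\Pi$ and $e^{t\Xi}P$. It is also preserved by $\Pi\Theta P=\lim_{t\downarrow0}t^{-1}\Pi e^{t\Theta}P$, and likewise by $P\Theta\Pi$. Hence it is preserved by $\Pi\Theta Pe^{t\Xi}P\Theta\Pi=\psi(t)\Pi$, which forces $\psi(t)\ge0$.

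Consequently, if $\operatorname{Re}\lambda_1\ge0>\operatorname{Re}(\lambda_1+\lambda_2)$, then $\nu_{\rm tv}=\nu_0$ exactly when $\psi$ takes a negative value.

We encode MAX-CUT in $\psi$, in the spirit of [Bell et al., 2010]. Take a graph with $v$ vertices and a nonempty edge set $\mathscr E$, and an integer $K$. Set $W=20v^2$ and
$$
f(t)=K-\tfrac12-\tfrac12\sum_{\{i,j\}\in\mathscr E}\big(1-\cos(W^it)\cos(W^jt)\big),\qquad \psi(t)=e^{-2t}f(t)+\tfrac1{10}e^t.
$$
If every cut has fewer than $K$ edges, then $f\ge\frac12$, because a multiaffine function on a cube attains its extrema at vertices. So $\psi>0$.

Otherwise, let $\sigma\in\{0,1\}^v$ define a cut with at least $K$ edges, and take $t=\pi\sum_i\sigma_iW^{-i}$. Modulo $2\pi$, each $W^it$ is within $\pi/(W-1)$ of $\pi\sigma_i$. Hence $f(t)\le-\frac14$. Also $e^{3t}<2$, so $\psi(t)<0$.

The Laplace transform $\hat\psi$ has rational coefficients of polynomial size. It has a simple pole at $1$, and its other poles have real part $-2$. Let $\mathsf b$ be its monic denominator and $\mathsf a=\mathsf b\,(s-\hat\psi)$. This defines the required plant. □

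### C. Time-varying static output feedback

When all row spaces in (9) coincide, the family has the form $\{A+BKC\}$. Lemma 12 then characterizes the triples for which $\dot x=(A+BK(t)C)x$ can be made asymptotically stable by a continuous gain. It also shows that smooth periodic gains suffice.

This question was raised in [Brockett, 1999]. Low-order cases and sufficient conditions were obtained in [Leonov, 2002; Moreau and Aeyels, 2004].

## VII. Conclusion

For every strong\* functional detectable LTI plant, the minimal order of a linear time-varying observer in the sense of Definition 3 is $\nu_0$ or $\nu_0+1$. The blocks of $\mathscr F$ decide which, and smooth periodic coefficients attain the minimum. Globally Lipschitz nonlinear observers with exponential convergence can save at most one further state. Finite tests for $j$-positivity, and the noise sensitivity of the minimal observers, remain to be studied.

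## VIII. Appendix

**Lemma 15** (Cartan; see [Guillemin et al., 1967; Wilson, 1971]). *Let $r\ge2$. An irreducible Lie subalgebra of $\mathfrak{gl}_r(\mathbb R)$ that contains a rank-one matrix is $\mathfrak{sl}_r$, $\mathfrak{gl}_r$, $\mathfrak{sp}_r$ or $\mathfrak{sp}_r\oplus\mathbb RI$, for some symplectic form on $\mathbb R^r$. If it contains a rank-one projection, it is $\mathfrak{gl}_r$.*

The cited classification is over $\mathbb C$, and the real statement follows from it. The commutant is a division algebra that preserves the image of the rank-one matrix, so it equals $\mathbb R$. The complexification is therefore irreducible. An invariant symplectic form is unique up to a scalar, so it can be chosen real. Finally, the spectrum of an element of $\mathfrak{sp}_r\oplus\mathbb RI$ is symmetric about its mean. This excludes a rank-one projection unless $r=2$, in which case the algebra is $\mathfrak{gl}_2$.

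**Lemma 16** [Jurdjevic and Sussmann, 1972]. *Let a set of matrices generate the Lie algebra of a connected matrix group. Then the semigroup generated by their exponentials at positive times has nonempty interior in that group.*

**Lemma 17** [San Martin, 1993; San Martin and Tonelli, 1995]. *Let $\Gamma$ be $SL_r(\mathbb R)$ or the symplectic group $Sp_r$ of $\mathbb R^r$, with $r\ge2$. Let $\mathscr S_1\subset\Gamma$ be a semigroup with nonempty interior. There is a subset $\mathscr J$ of $\{1,\dots,r-1\}$, respectively of $\{1,\dots,r/2\}$, called the flag type, with the following properties.*

*(i) If $\mathscr J=\emptyset$, then $\mathscr S_1=\Gamma$.*

*(ii) For $j\in\mathscr J$, the Grassmannian of $j$-planes (isotropic ones for $Sp_r$) contains a compact $\mathscr S_1$-invariant set with nonempty interior. All its elements are transversal to one fixed subspace of codimension $j$.*

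*(iii) Let $\Gamma=SL_r$. Let $\Psi\in\operatorname{int}\mathscr S_1$ have distinct positive eigenvalues, with eigenvectors $v_1,\dots,v_r$ listed by decreasing eigenvalue. Let $\sigma$ be a permutation that preserves $\{1,\dots,j\}$ for each $j\in\mathscr J$. Then each of the complete flags defined by $(v_i)$ and $(v_{\sigma(i)})$ is mapped onto the other by an element of $\mathscr S_1$.*

In the terminology of these references, (ii) says that the invariant control set on the flag manifold of the semigroup's type lies in an open Bruhat cell. Statement (iii) says that the fixed points indexed by the Weyl subgroup $W(\mathscr S_1)$ lie in the transitivity set of the invariant control set on complete flags.
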